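\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\tb}{\overline{\boldsymbol{\theta}}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Ib}{\overline{\mathcal{I}}}
\newcommand{\itr}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Accuracy of Model-Based Projected Gradient Descent\\ via One Scalar Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected gradient descent is a basic method for minimizing a smooth cost under a structured sparsity constraint. Bahmani, Boufounos, and Raj bounded the error of each of its iterations for costs with a Stable Model-Restricted Hessian. In this paper we prove their theorem, with the same constants and the same restricted gradient, by estimating the two end values and the slope of one real function on an interval. Each estimate is a one-line computation. The proof has no auxiliary lemma, uses no operator norm or spectral theorem, and never computes the projection onto the bounded sparsity model. As an application we carry it over to unions of subspaces in any real Hilbert space, where its constants are optimal.
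\end{abstract}

\section{Introduction}\label{sec:intro}

When a statistical model has more parameters than there are observations, estimation has to rely on prior structure. A common prior restricts the support of the parameter to a given family of index sets \cite{baraniuk}. The most direct way to impose it is to follow each gradient step by a projection onto the vectors with a permitted support. For non-quadratic costs the projection usually has to bound the length of the vector too, because the curvature is controlled only on a bounded set.

Bahmani, Boufounos, and Raj \cite[Theorem 1]{bbr} proved an error bound for this algorithm that holds for every such sparsity model, every step size, and every feasible reference point. Like Foucart's proof for least squares \cite{foucart}, their proof begins by expanding the nearest-point inequality. It then applies the mean-value theorem and relies on two further facts. The first is a two-sided estimate for a bilinear form of the Hessian \cite[Lemma 1]{bbr}. The second is that the support of the bounded projection of a vector captures at least as much of that vector's norm as any other permitted support. This is invoked there as a consequence of the definition. For a finite radius it needs an argument, which is found in the proof of \cite[Lemma 2]{bbr}: the projection is computed on each support, and the resulting distances are compared case by case.

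Other short proofs of bounds of this type follow Blumensath and Davies \cite{bd}. They restrict all vectors to a union of supports and use the triangle inequality. Yuan, Li, and Zhang \cite{ylz} treat general costs under plain sparsity through a Lipschitz condition on the restricted gradient map. Traonmilin, Aujol, and Guennec \cite{tag} treat least squares over general models through a restricted Lipschitz constant of the projection. Oymak, Recht, and Soltanolkotabi \cite[Theorem 1.2]{ors} compare projections onto a set and onto a cone containing it. They express the rate and the noise term as suprema over unit directions, and note an extension to smooth costs in the noiseless case. To obtain the theorem of \cite{bbr} along these routes, one must still derive the Lipschitz constant or the supremum from the curvature bounds, and one must still prove the second fact above. Related results give smaller constants for plain sparsity \cite{shenli,zhaoluo}, allow large condition numbers by enlarging the sparsity level \cite{jtk}, or measure the error through the value of the cost \cite{blumensath}.

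In this paper we give a proof that needs neither lemma of \cite{bbr}. We keep the nearest-point inequality and the mean-value theorem, and we follow a single number, the component of the gradient step in the direction of the new error. The simplification comes from two observations.
\begin{itemize}
\item The bounded projection need not be computed. It suffices to compare it with one vector \emph{of its own length}, pointing against the new error. This competitor satisfies the length constraint automatically, and the quadratic terms cancel.
\item The contraction coefficient of \cite{bbr} is the larger of two numbers, one for each curvature bound. The slope of our function is at most a convex combination of these two numbers, so no estimate of an absolute value or an operator norm is required.
\end{itemize}
The elementary facts behind these observations are not new. That the nearer of two vectors of equal length has the larger inner product is recorded, for example, in \cite[Lemma 4.4]{bbw}. The slope is computed with the polarization identity, which also underlies \cite[Lemma 1]{bbr} and is standard for restricted isometries \cite{candes}. Our contribution is to arrange them so that the complete proof consists of three inequalities.

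Section \ref{sec:problem} recalls the model and the algorithm, and Section \ref{sec:main} states the guarantee. Section \ref{sec:app} applies the argument to unions of subspaces, and Section \ref{sec:conc} concludes. The proofs of the theorems are in the Appendix and use none of the cited results.

\paragraph*{Notation}
We write $[p]=\{1,\ldots,p\}$. Outside Section \ref{sec:app}, $\st{H}$ is a real Hilbert space of dimension $p$, and coordinates refer to a fixed orthonormal basis. The set of non-zero coordinates of $\vc{x}$ is $\supp(\vc{x})$. For $\st{I}\subseteq[p]$, the vector $\nabla_{\st{I}}f$ consists of the entries of $\nabla f$ indexed by $\st{I}$. If $\st{F}$ is a family of sets, then $\st{F}^{j}$ is the family of unions of $j$ of its members, with repetition allowed. The identity operator is $\vc{I}$.

\section{Problem Statement and Algorithm}\label{sec:problem}

We work in the setting of \cite{bbr}.

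\begin{defn}
Let $\st{C}_k$ be a non-empty family of non-empty subsets of $[p]$, each with at most $k$ elements. The \emph{sparsity model} $\st{M}(\st{C}_k)$ consists of all subsets of members of $\st{C}_k$. The models $\st{M}(\st{C}_k^2)$ and $\st{M}(\st{C}_k^3)$ are defined in the same way.
\end{defn}

Fix a radius $r>0$, and call $\bt\in\st{H}$ \emph{feasible} if $\supp(\bt)\in\st{M}(\st{C}_k)$ and $\norm{\bt}\le r$. The goal is to minimize a cost $f:\st{H}\to\mathbb{R}$ approximately over the feasible vectors. For a family $\st{F}$, let $\mathrm{P}_{\st{F},r}[\vc{x}]$ be any point nearest to $\vc{x}$ in the set
\[
\{\bt\in\st{H}:\ \supp(\bt)\in\st{M}(\st{F}),\ \norm{\bt}\le r\}.
\]
Ties may be broken arbitrarily. Projected gradient descent starts at $\bt\itr{0}=\vc{0}$ and, with step sizes $\eta\itr{i}>0$, computes
\begin{equation}\label{eq:alg}
\bchi\itr{i}=\bt\itr{i}-\eta\itr{i}\nabla f(\bt\itr{i}),\qquad
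\bt\itr{i+1}=\mathrm{P}_{\st{C}_k,r}[\bchi\itr{i}].
\end{equation}
In particular, every iterate is feasible.

\section{Theoretical Analysis}\label{sec:main}

\subsection{Stable Model-Restricted Hessian}

The only assumption on the cost is a bound on its curvature within the coordinate subspaces of a model.

\begin{defn}
Let $0<\beta\le\alpha$. A twice continuously differentiable function $f$ has an \emph{$(\alpha,\beta,r)$-Stable Model-Restricted Hessian} (SMRH) with respect to $\st{M}(\st{F})$ if
\begin{equation}\label{eq:smrh}
\beta\norm{\bD}^2\le\ip{\bD}{\nabla^2f(\bt)\bD}\le\alpha\norm{\bD}^2
\end{equation}
whenever $\supp(\bD)\cup\supp(\bt)\in\st{M}(\st{F})$ and $\norm{\bt}\le r$.
\end{defn}

In \cite{bbr} the constants are the extremal ones and carry the family as a subscript. Any valid pair will do here.

\subsection{Accuracy Guarantee}

The following is the main theorem of \cite{bbr}.

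\begin{thm}\label{thm:main}
Suppose that $f$ has an $(\alpha,\beta,r)$-SMRH with respect to $\st{M}(\st{C}_k^3)$, and put $\mu=\alpha/\beta$ and $\eta^\star=2/(\alpha+\beta)$. For every feasible $\tb$ and every $i\ge0$, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:main}
\norm{\bt\itr{i+1}-\tb}\le2\gamma\itr{i}\norm{\bt\itr{i}-\tb}+2\eta\itr{i}\norm{\nabla_{\Ib}f(\tb)},
\end{equation}
where
\[
\gamma\itr{i}=\frac{\eta\itr{i}}{\eta^\star}\,\frac{\mu-1}{\mu+1}+\left|\frac{\eta\itr{i}}{\eta^\star}-1\right|
\qquad\text{and}\qquad
\Ib=\supp\bigl(\mathrm{P}_{\st{C}_k^2,r}[\nabla f(\tb)]\bigr).
\]
\end{thm}

\begin{rem}
Substituting $\mu$ and $\eta^\star$, and omitting the iteration index, gives
\begin{equation}\label{eq:gamma}
\gamma=\eta\frac{\alpha-\beta}{2}+\left|\eta\frac{\alpha+\beta}{2}-1\right|=\max\{1-\eta\beta,\ \eta\alpha-1\}.
\end{equation}
We use only the last form. It also shortens the derivation of \cite[Corollary 1]{bbr}.
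\end{rem}

\begin{cor}
In Theorem \ref{thm:main}, let the step size be a constant $\eta$. Then
\[
\norm{\bt\itr{i}-\tb}\le(2\gamma)^i\norm{\tb}+2\eta\norm{\nabla_{\Ib}f(\tb)}\sum_{j=0}^{i-1}(2\gamma)^j .
\]
Moreover, $2\gamma<1$ if and only if $\frac{1}{2\beta}<\eta<\frac{3}{2\alpha}$. This holds when
\begin{enumerate}
\item[(i)] $\mu<3$ and $\eta=\eta^\star$, or
\item[(ii)] $\mu<3/2$ and $1/\alpha\le\eta\le1/\beta$.
\end{enumerate}
\end{cor}

\begin{proof}
The bound follows from \eqref{eq:main} by induction, and the range of $\eta$ is read off from \eqref{eq:gamma}. In case (i), $\gamma=(\mu-1)/(\mu+1)<1/2$. In case (ii), $\gamma\le\max\{1-1/\mu,\mu-1\}<1/2$.
\end{proof}

\section{Application in Unions of Subspaces}\label{sec:app}

Because the proof of Theorem \ref{thm:main} does not compute a projection, it depends neither on coordinates nor on finite dimension. Let $\st{H}$ now be any real Hilbert space, and let $\st{A}$ be the union of a non-empty family of linear subspaces. Low-rank matrices and vectors that are sparse in a redundant dictionary are examples. Call $\bt$ feasible if $\bt\in\st{A}$ and $\norm{\bt}\le r$. In \eqref{eq:alg}, let $\bt\itr{i+1}$ be a feasible point nearest to $\bchi\itr{i}$, which we assume exists.

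\subsection{Accuracy for Unions of Subspaces}

\begin{thm}\label{thm:uos}
Let $f$ be twice continuously Fr\'echet differentiable. Suppose that \eqref{eq:smrh} holds whenever $\norm{\bt}\le r$ and $\bt,\bD$ lie in a common sum of three subspaces of the family, with repetition allowed. Then \eqref{eq:main} holds for every feasible $\tb$, with $\norm{\nabla_{\Ib}f(\tb)}$ replaced by
\[
G=\sup\{\ip{\vc{z}}{\nabla f(\tb)}:\ \vc{z}\in\st{A}+\st{A},\ \norm{\vc{z}}\le1\}.
\]
\end{thm}

Thus $\mu<3$ and $\eta=\eta^\star$ give a contraction in infinite dimension as well. The Hilbert-space result in \cite{blumensath} has the threshold $4/3$, but it does not assume a second derivative and it has a different error term.

\subsection{Optimality of the Constants}

Neither factor $2$ in Theorem \ref{thm:uos} can be lowered. Take $\st{H}=\mathbb{R}^2$, $r=2$, $\eta=1$, and $0<\epsilon<1$. Let $\st{A}$ be the union of the lines spanned by $(1,\epsilon)$ and by $\tb=(1,-\epsilon)$. Consider the costs
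\[
f_1(\bt)=\frac12(\bt-\tb)^{\mathsf T}\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}(\bt-\tb),
\qquad
f_2(\bt)=\frac12\norm{\bt-(1-\epsilon^2,0)}^2 .
\]
Both give $\bchi\itr{0}=(1-\epsilon^2,0)$, which is equidistant from the two lines. We may therefore take $\bt\itr{1}=\frac{1-\epsilon^2}{1+\epsilon^2}(1,\epsilon)$, and then
\[
\norm{\bt\itr{1}-\tb}=\frac{2\epsilon}{\sqrt{1+\epsilon^2}}.
\]
For $f_1$ we have $\gamma=\epsilon$ and $G=0$. For $f_2$ we have $\gamma=0$ and $G=\epsilon\sqrt{1+\epsilon^2}$. In both cases the upper bound equals $2\epsilon\sqrt{1+\epsilon^2}$, so the ratio of the two sides tends to one as $\epsilon\to0$. These lines are not coordinate subspaces, so the example does not show optimality in Theorem \ref{thm:main} and does not conflict with \cite{shenli,zhaoluo}.

\section{Conclusion}\label{sec:conc}

We derived the accuracy guarantee of \cite{bbr} from three estimates on one scalar function. Its final value controls the new error, its slope is at most the contraction coefficient, and its initial value is controlled by the restricted gradient. Each of the two projections in the statement enters only through a comparison with a competing point. For this reason the argument requires no description of the projection and extends to arbitrary unions of subspaces.

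\appendix[Proofs]

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Omit the iteration index from $\eta$, $\gamma$, and $\bchi$, and write
\[
\bt\itr{i+1}=\tb+\rho\vc{u},\qquad \bt\itr{i}=\tb+\ell\vc{v},
\]
with $\rho,\ell\ge0$ and $\norm{\vc{u}}=\norm{\vc{v}}=1$. We may assume $\rho>0$, and we take $\vc{v}=\vc{u}$ if $\ell=0$. For $0\le t\le\ell$ define
\[
\varphi(t)=\ip{\vc{u}}{t\vc{v}-\eta\nabla f(\tb+t\vc{v})}.
\]
The theorem follows from the chain
\[
\frac{\rho}{2}\ \overset{\text{(a)}}{\le}\ \varphi(\ell)\ \overset{\text{(b)}}{\le}\ \gamma\ell+\varphi(0)\ \overset{\text{(c)}}{\le}\ \gamma\ell+\eta\norm{\nabla_{\Ib}f(\tb)}.
\]

(a) We have $\varphi(\ell)=\ip{\vc{u}}{\bchi-\tb}$. The feasible point $\tb$ is no nearer to $\bchi$ than $\bt\itr{i+1}$ is, so
\[
0\le\norm{\bchi-\tb}^2-\norm{\bchi-\tb-\rho\vc{u}}^2=\rho\,(2\varphi(\ell)-\rho).
\]

(b) Put $\vc{a}=(\vc{u}+\vc{v})/2$ and $\vc{b}=(\vc{u}-\vc{v})/2$, so that $\norm{\vc{a}}^2+\norm{\vc{b}}^2=1$. The vectors $\vc{a}$, $\vc{b}$, and $\tb+t\vc{v}$ lie in the span of $\tb,\bt\itr{i},\bt\itr{i+1}$, so one member of $\st{C}_k^3$ contains all their supports. Also $\norm{\tb+t\vc{v}}\le r$, since the ball is convex. For the symmetric operator $\vc{A}=\vc{I}-\eta\nabla^2f(\tb+t\vc{v})$, \eqref{eq:smrh} and \eqref{eq:gamma} therefore give
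\[
\varphi'(t)=\ip{\vc{u}}{\vc{A}\vc{v}}=\ip{\vc{a}}{\vc{A}\vc{a}}-\ip{\vc{b}}{\vc{A}\vc{b}}
\le(1-\eta\beta)\norm{\vc{a}}^2+(\eta\alpha-1)\norm{\vc{b}}^2\le\gamma .
\]
Hence $\varphi(\ell)-\varphi(0)\le\gamma\ell$.

(c) Let $\vc{g}=\nabla f(\tb)$ and $\vc{w}=\mathrm{P}_{\st{C}_k^2,r}[\vc{g}]$, so that $\varphi(0)=-\eta\ip{\vc{u}}{\vc{g}}$ and $\supp(\vc{w})=\Ib$. Since $\supp(\vc{u})\in\st{M}(\st{C}_k^2)$, the vector $-\norm{\vc{w}}\vc{u}$ is a candidate for this projection. It has the same length as $\vc{w}$ and is no nearer to $\vc{g}$. This and the Cauchy--Schwarz inequality give
\[
-\norm{\vc{w}}\ip{\vc{u}}{\vc{g}}\le\ip{\vc{w}}{\vc{g}}\le\norm{\vc{w}}\,\norm{\nabla_{\Ib}f(\tb)},
\]
which proves (c) if $\vc{w}\ne\vc{0}$. If $\vc{w}=\vc{0}$, the candidate $-s\vc{u}$ gives $-\ip{\vc{u}}{\vc{g}}\le s/2$ for all small $s>0$, so $\varphi(0)\le0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:uos}}]
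Use the same function $\varphi$. Step (a) is unchanged. Step (b) holds because the span of $\tb,\bt\itr{i},\bt\itr{i+1}$ lies in a sum of three subspaces of the family. Finally, $-\vc{u}\in\st{A}+\st{A}$, so $\varphi(0)\le\eta G$.
\end{proof}

\end{document}
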